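# LEAST SQUARES TEMPORAL DIFFERENCE METHODS WITHOUT A STEADY STATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Borkar, and Nedić proved that the least squares policy evaluation method λ-LSPE converges with a constant stepsize, for discounted problems on finite Markov chains with positive steady-state probabilities. We extend their theorem to countable irreducible recurrent chains, including null recurrent ones, and to features that need not be square integrable under the invariant measure. We assume that the features are linearly independent and that the best approximation error is finite in the norm of the invariant measure. We also assume that the feature increments and the temporal differences of the true cost are bounded up to square integrable terms.

Let $T$ be the return time to a state, and let $q$ be the codimension of the square integrable part of the feature space. For a range of constant stepsizes that contains the original one, the method converges with probability 1 if $q=0$, if $q=1$ and $E[\log\log(T+2)]<\infty$, or if $q\ge2$ and $E[\log T]<\infty$. Both moment conditions are exact. For each distribution of $T$ that violates one of them, we construct a problem with the corresponding $q$, bounded features and costs, and no approximation error, on which the iterates are unbounded with probability 1.

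## 1. INTRODUCTION

We study simulation-based evaluation of the discounted cost

$$J(i)=E\left[\sum_{t=0}^\infty\alpha^tg(i_t,i_{t+1})\;\Big|\;i_0=i\right],\qquad 0<\alpha<1,$$

of a Markov chain with a finite or countable state space and transition matrix $P=[p_{ij}]$. The approximations have the form $(\Phi r)(i)=\phi(i)'r$, where $\phi(i)\in\Re^s$ is the feature vector of state $i$.

The λ-LSPE method, due to Bertsekas and Ioffe [BeI96] and Nedić and Bertsekas [NeB03], uses one trajectory $(i_0,i_1,\ldots)$, a parameter $\lambda\in[0,1]$, and a stepsize $\gamma>0$. It is given by

$$r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\tag{1.1}$$

where

$$B_t=\sum_{k=0}^t\phi(i_k)\phi(i_k)',\qquad A_t=\sum_{k=0}^tz_k\big(\alpha\phi(i_{k+1})-\phi(i_k)\big)',$$

$$b_t=\sum_{k=0}^tz_kg(i_k,i_{k+1}),\qquad z_k=\sum_{m=0}^k(\alpha\lambda)^{k-m}\phi(i_m).$$

Any rule may be used while $B_t$ is singular. Bertsekas, Borkar, and Nedić ([BBN03], Prop. 3.1) showed that $r_t$ converges with probability 1 if the chain is finite with positive steady-state probabilities, the features are linearly independent, and $\gamma<(2-2\alpha\lambda)/(1+\alpha-2\alpha\lambda)$.

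Later work on the method has retained the steady state. Yu and Bertsekas [YuB09] obtained its convergence rate and an average cost version, Yu [Yu12] analyzed off-policy least squares methods, and Chandak, Borkar, and Dolhare [CBD21] gave a concentration bound for diminishing stepsizes. All of these concern finite chains.

For related methods, Tsitsiklis and Van Roy [TsV97] allow countable chains with a steady state and square integrable features. Tagorti and Scherrer [TaS14] and Duan and Wainwright [DuW22] analyze the LSTD method under mixing conditions. Kara [Kar26] dispenses with the Markov property but uses an invariant distribution. Closest to our setting is the work of Lazaric, Ghavamzadeh, and Munos [LGM12], who bound the error of a version of LSTD(0) at the visited states without assuming stationarity. To pass from that bound to other states, they too use a steady state.

Our purpose is to find how much recurrence λ-LSPE needs. A random walk or a critically loaded queue has no steady state, but, like every irreducible recurrent chain, it has an invariant measure. Fix a state $o$, let $T$ be the return time to $o$, and let $\pi(i)$ be the expected number of visits to $i$ in one excursion from $o$, with $\pi(o)=1$. Then $0<\pi(i)<\infty$ and $\sum_i\pi(i)p_{ij}=\pi(j)$. The total mass is $E[T]$, which may be infinite. We write

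$$\langle f,h\rangle_D=\sum_i\pi(i)f(i)h(i),\qquad \|f\|_D^2=\langle f,f\rangle_D,\qquad L^2=\{f\mid\|f\|_D<\infty\}.$$

A function $f(i,j)$ of the possible transitions is called *moderate* if it is the sum of a bounded function and one that is square integrable for the weights $\pi(i)p_{ij}$. Equivalently, for some $C$,

$$\sum_{i,j}\pi(i)p_{ij}|f(i,j)|^2\,1\{|f(i,j)|>C\}<\infty.$$

Except in Lemma 2.2 and Prop. 3.2, Sections 2 and 3 assume the following:

(a) The chain is irreducible and recurrent.

(b) The $s$ components of $\phi$ are linearly independent functions.

(c) $E[\sum_t\alpha^t|g(i_t,i_{t+1})|\mid i_0=i]<\infty$ for all $i$, and $\|J-\Phi r\|_D<\infty$ for some $r$.

(d) The components of $\phi(j)-\phi(i)$, and the temporal difference $\eta(i,j)=g(i,j)+\alpha J(j)-J(i)$, are moderate.

Assumptions (c) and (d) hold when the features and costs are square integrable, and hence for every finite chain. Assumption (d) also holds when they are bounded. Section 5 shows that (c) cannot be omitted.

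Define

$$V=\{v\in\Re^s\mid\Phi v\in L^2\},\qquad q=s-\dim V.$$

Our main result (Prop. 3.1) is that λ-LSPE converges with probability 1, for a range of stepsizes containing that of [BBN03], under the following condition:

$$\begin{cases}\text{no requirement on }T&\text{if }q=0,\\ E[\log\log(T+2)]<\infty&\text{if }q=1,\\ E[\log T]<\infty&\text{if }q\ge2.\end{cases}\tag{1.2}$$

By comparison, a steady state requires $E[T]<\infty$. We also prove that, for each $q$, no weaker condition on the distribution of $T$ suffices (Prop. 4.1).

The proof in [BBN03] treats (1.1) as a vanishing perturbation of a fixed linear iteration. We cannot proceed in this way. For instance, when $0<q<s$, the condition number of $B_t$ tends to infinity, so no scalar normalization gives an invertible limit. We instead measure the error in the changing norm defined by $B_t$.

Several tools come from earlier work. The contraction property of the shift along a trajectory is used in [LGM12]. The logarithmic noise bound is due to Lai and Wei [LaW82], and we derive it by the method of mixtures [Rob70], [APS11]. Normalization by the number of returns is standard for null recurrent processes (see [KaT01]). Lai and Wei also showed that regressors which record past noise can make least squares inconsistent. One of our counterexamples builds on this idea, with the added difficulty that a recurrent chain forgets its past at every return.

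Section 2 identifies the limit and proves a deterministic stability lemma. Section 3 proves convergence, and Section 4 shows that (1.2) is exact. Section 5 gives examples and the corresponding results for LSTD.

## 2. PRELIMINARY ANALYSIS

Let

$$M=(1-\lambda)\sum_{m=0}^\infty\lambda^m(\alpha P)^{m+1},\qquad \beta=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}<1.$$

Jensen's inequality and the invariance of $\pi$ give $\|Pf\|_D\le\|f\|_D$, so $\|Mf\|_D\le\beta\|f\|_D$. The first lemma adapts the fixed point argument of [TsV97].

**Lemma 2.1:** There is a unique $r^*$ such that $J-\Phi r^*\in L^2$ and

$$\langle\Phi v,(I-M)(J-\Phi r^*)\rangle_D=0,\qquad\forall\ v\in V.\tag{2.1}$$

It satisfies $\|J-\Phi r^*\|_D\le(1-\beta^2)^{-1/2}\min_r\|J-\Phi r\|_D$.

**Proof:** By (c), the vectors $r$ with $J-\Phi r\in L^2$ form a translate of $V$. On this set, (2.1) is a square linear system. It is nonsingular because $\langle\Phi v,(I-M)\Phi v\rangle_D\ge(1-\beta)\|\Phi v\|_D^2>0$ for nonzero $v\in V$.

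Put $\varepsilon=J-\Phi r^*$, and let $\Pi$ be the orthogonal projection on $\Phi V$. Equation (2.1) says that $\Pi\varepsilon=\Pi M\varepsilon$. Therefore

$$\|\varepsilon\|_D^2=\|\Pi\varepsilon\|_D^2+\|\varepsilon-\Pi\varepsilon\|_D^2\le\beta^2\|\varepsilon\|_D^2+\min_r\|J-\Phi r\|_D^2.$$

**Q.E.D.**

For a finite chain, (2.1) is the equation $Ar^*+b=0$ of [BBN03], so the limit is the same as theirs.

Let $\|\cdot\|$ denote the Euclidean norm, let $\|v\|_t=(v'B_tv)^{1/2}$, and let $\sigma_t$ be the smallest eigenvalue of $B_t$. We consider stepsizes in the range

$$0<\gamma<\frac{2(1+\alpha\lambda)}{1+\alpha}.\tag{2.2}$$

The upper limit is at least $2/(1+\beta)$, which is the one in [BBN03]. In particular, $\gamma=1$ is allowed. The next lemma involves no probability.

**Lemma 2.2:** Let (2.2) hold, and consider any state sequence for which $\sigma_t\to\infty$ and $\|\phi(i_{t+1})-\phi(i_t)\|^2=o(\sigma_t)$. There is a $\theta<1$, depending only on $\alpha,\lambda,\gamma$, such that for every $r\in\Re^s$ and every nondecreasing, eventually positive sequence $a_t$,

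$$\limsup_{t\to\infty}\frac{\|r_{t+1}-r\|_t}{a_t}\le\frac{\gamma}{1-\theta}\limsup_{t\to\infty}\frac{\|B_t^{-1/2}(A_tr+b_t)\|}{a_t}.$$

**Proof:** Fix a large $t$. Let $X$ have rows $\phi(i_0)',\ldots,\phi(i_t)'$, so that $U=XB_t^{-1/2}$ has orthonormal columns. Define

$$S(x_0,\ldots,x_t)=(x_1,\ldots,x_t,0),\qquad R=(I-\alpha\lambda S)^{-1},\qquad H=R(I-\alpha S).$$

Interchanging sums gives $\sum_{k\le t}z_kx_k=X'Rx$. Since $\|S\|\le1$, we have

$$\Big\|B_t^{-1/2}\sum_{k=0}^tz_kx_k\Big\|\le\frac{\|x\|}{1-\alpha\lambda},\qquad\forall\ x\in\Re^{t+1}.\tag{2.3}$$

The same identity gives

$$A_t=-X'HX+\alpha z_t\phi(i_{t+1})'.\tag{2.4}$$

We first bound $I-\gamma H$. If $y=Hx$, then $y-x=\alpha S(\lambda y-x)$, so $\|y-x\|^2\le\alpha^2\|\lambda y-x\|^2$. Completing the square, we obtain

$$\Big\|y-\frac{\mu_1+\mu_2}{2}x\Big\|\le\frac{\mu_2-\mu_1}{2}\|x\|,\qquad \mu_1=\frac{1-\alpha}{1-\alpha\lambda},\quad\mu_2=\frac{1+\alpha}{1+\alpha\lambda}.$$

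Thus $\|I-\gamma H\|\le\theta$, where $\theta=\max\{1-\gamma\mu_1,\gamma\mu_2-1\}$. By (2.2), $\theta<1$.

Next we show that $\ell_t=\|B_t^{-1/2}\phi(i_{t+1})\|$ tends to 0. For fixed $n$, the hypothesis and the monotonicity of $\sigma_t$ give

$$\phi(i_{t+1})=\frac1n\sum_{k=t-n+1}^t\phi(i_k)+o(\sqrt{\sigma_t}).$$

The average equals $X'x$ for a vector $x$ of norm $n^{-1/2}$. Hence $\limsup_t\ell_t\le n^{-1/2}$ for every $n$.

Equations (2.3) and (2.4) now yield

$$\big\|I+\gamma B_t^{-1/2}A_tB_t^{-1/2}\big\|\le\|U'(I-\gamma H)U\|+\frac{\gamma\alpha\ell_t}{1-\alpha\lambda}\le\theta+o(1).\tag{2.5}$$

Also, $\|v\|_t^2=\|v\|_{t-1}^2+(\phi(i_t)'v)^2\le(1+\ell_{t-1}^2)\|v\|_{t-1}^2$. Subtracting $r$ from (1.1) and multiplying by $B_t^{1/2}$, we get

$$\|r_{t+1}-r\|_t\le\big(\theta+o(1)\big)\|r_t-r\|_{t-1}+\gamma\|B_t^{-1/2}(A_tr+b_t)\|.$$

Divide by $a_t$, use $a_{t-1}\le a_t$, and iterate. **Q.E.D.**

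Let $N_t$ be the number of visits to $o$ at times $0,\ldots,t$. The ratio ergodic theorem ([Chu67], Section I.15) states that, for an irreducible recurrent chain, the ratio of the partial sums of two integrable functions tends with probability 1 to the ratio of their integrals under the invariant measure, provided the second integral is nonzero.

Apply it to the chain of blocks $(i_k,\ldots,i_{k+l})$, which is also irreducible and recurrent. For each $l\ge0$ we obtain, with probability 1,

$$\frac1{N_t}\sum_{k=0}^tf(i_k,i_{k+l})\to\sum_{i,j}\pi(i)(P^l)_{ij}f(i,j),\tag{2.6}$$

whenever the right side converges absolutely. Since $N_{t+1}/N_t\to1$, any fixed number of final terms of the sum is $o(N_t)$.

**Lemma 2.3:** With probability 1:

(i) $\liminf_t\sigma_t/N_t>0$.

(ii) $\|\phi(i_{t+1})-\phi(i_t)\|^2=o(N_t)$, and $\operatorname{tr}B_t=O(t^4)$.

(iii) If $E[\log T]<\infty$, then $\log t=o(N_t)$. If $E[\log\log(T+2)]<\infty$, then $\log\log t=o(N_t)$.

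**Proof:** By (b), there are $s$ states with linearly independent feature vectors. Applying (2.6) to their indicators gives (i).

By (d), the squared increment is at most a constant plus an integrable function of the transition, so it is $o(N_t)$. As $N_t\le t+1$, it follows that $\|\phi(i_t)\|=O(t^{3/2})$. This gives (ii).

For (iii), let $T_0$ be the time of the first visit to $o$, and let $T_1,T_2,\ldots$ be the lengths of the subsequent excursions. If $N_t=n\ge1$, then $t\le T_0+n\max_{1\le j\le n}T_j$. The maximum of the first $n$ terms of an integrable i.i.d. sequence is $o(n)$ with probability 1. Apply this fact to $\log T_j$ or to $\log\log(T_j+2)$. **Q.E.D.**

## 3. CONVERGENCE ANALYSIS

By Lemmas 2.2 and 2.3, it suffices to show that $\|B_t^{-1/2}(A_tr^*+b_t)\|=o(\sqrt{N_t})$. With $\varepsilon=J-\Phi r^*$, we have

$$A_tr^*+b_t=h_t+\sum_{k=0}^tz_k\eta(i_k,i_{k+1}),\qquad h_t=\sum_{k=0}^tz_k\big(\varepsilon(i_k)-\alpha\varepsilon(i_{k+1})\big).\tag{3.1}$$

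We start with the term $h_t$, which comes from the approximation error. Its summands need not be integrable, and (2.1) gives information only in the directions of $V$. A compactness argument shows that these directions suffice.

**Lemma 3.1:** With probability 1, $\|B_t^{-1/2}h_t\|=o(\sqrt{N_t})$.

**Proof:** We use (2.6) for countably many functions, and fix a trajectory on which all these limits and Lemma 2.3 hold. With $\bar\varepsilon=(\varepsilon(i_0),\ldots,\varepsilon(i_t))$,

$$h_t=X'H\bar\varepsilon-\alpha z_t\varepsilon(i_{t+1}).$$

The last term is negligible by (2.3), since $\varepsilon(i_{t+1})^2=o(N_t)$. Choose $v_t$ with $\|v_t\|_t^2=N_t$ and

$$v_t'X'H\bar\varepsilon=\sqrt{N_t}\,\|B_t^{-1/2}X'H\bar\varepsilon\|.$$

The sequence $v_t$ is bounded by Lemma 2.3(i). It is therefore enough to prove that $v_t'X'H\bar\varepsilon/N_t\to0$ along any subsequence on which $v_t$ has a limit $v$. All limits in $t$ below are along this subsequence.

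For each finite set $F$ of states,

$$\sum_{i\in F}\pi(i)(\phi(i)'v)^2=\lim_t\frac1{N_t}\sum_{k\le t,\ i_k\in F}(\phi(i_k)'v_t)^2\le1.$$

Hence $v\in V$. For $l\ge0$, consider

$$a_{l,t}=\frac{v_t'X'S^l\bar\varepsilon}{N_t}=\frac1{N_t}\sum_{k=0}^{t-l}\big(\phi(i_k)'v_t\big)\varepsilon(i_{k+l}).$$

The part of this sum with $i_k\in F$ converges to $\sum_{i\in F}\pi(i)(\phi(i)'v)(P^l\varepsilon)(i)$. By the Cauchy–Schwarz inequality, the square of the remaining part is at most

$$\frac1{N_t}\sum_{k\le t,\ i_k\notin F}\varepsilon(i_{k+l})^2\ \longrightarrow\ \sum_{i\notin F}\pi(i)\big(P^l(\varepsilon^2)\big)(i).$$

The right side is the tail of a series with sum $\|\varepsilon\|_D^2$. Letting $F$ increase to the state space, we find that $a_{l,t}\to\langle\Phi v,P^l\varepsilon\rangle_D$.

Finally, $H=\sum_lc_lS^l$ and $I-M=\sum_lc_lP^l$, with the same absolutely summable coefficients $c_0=1$ and $c_l=-(1-\lambda)\lambda^{l-1}\alpha^l$, $l\ge1$. Moreover, $|a_{l,t}|\le\|\bar\varepsilon\|/\sqrt{N_t}$, which is bounded. Dominated convergence and (2.1) give

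$$\frac{v_t'X'H\bar\varepsilon}{N_t}=\sum_lc_la_{l,t}\to\langle\Phi v,(I-M)\varepsilon\rangle_D=0.$$

**Q.E.D.**

The dependence on $q$ enters through the simulation noise.

**Lemma 3.2:** Let $\xi(i,j)$ be bounded, with $\sum_jp_{ij}\xi(i,j)=0$ for all $i$, and let $w_t=\sum_{k\le t}z_k\xi(i_k,i_{k+1})$. With probability 1,

$$\|B_t^{-1/2}w_t\|^2=\begin{cases}O(\log\log N_t)&\text{if }q=0,\\O(\log\log t)&\text{if }q=1,\\O(\log t)&\text{for any }q.\end{cases}$$

**Proof:** We may assume $|\xi|\le1$. Let $Z_t=\sum_{k\le t}z_kz_k'=X'RR'X$ and $\kappa=(1-\alpha\lambda)^{-2}$, so that $Z_t\preceq\kappa B_t$. By Hoeffding's lemma, for each $v$ the process

$$Y_t(v)=\exp\big(v'w_t-\tfrac12v'Z_tv\big)$$

is a nonnegative supermartingale with mean at most 1. Its integral over $v$ against a finite measure is again a nonnegative supermartingale, and so is bounded in $t$ with probability 1.

For the standard Gaussian measure, the integral equals

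$$\det(I+Z_t)^{-1/2}\exp\big(\tfrac12w_t'(I+Z_t)^{-1}w_t\big).$$

Once $\sigma_t\ge1$, we have $I+Z_t\preceq(1+\kappa)B_t$, and hence

$$\|B_t^{-1/2}w_t\|^2\le(1+\kappa)\log\det(I+\kappa B_t)+O(1).\tag{3.2}$$

This is $O(\log t)$ by Lemma 2.3(ii).

Now fix $v\ne0$, and use the measure with mass $n^{-2}$ at each of $\pm2^{-n}v$, $n\ge1$. There is a finite random $C$ such that

$$|v'w_t|\le2^n(2\log n+C)+2^{-n}\kappa\|v\|_t^2,\qquad\forall\ n,t.$$

Taking $2^n$ within a factor of 2 of $\|v\|_t/\sqrt{\log\log\|v\|_t}$, we get

$$|v'w_t|=O\Big(\|v\|_t\sqrt{\log\log\|v\|_t}\Big).\tag{3.3}$$

Suppose $q\le1$, and choose a basis $v^1,\ldots,v^s$ with $v^2,\ldots,v^s\in V$. Let $v=\sum_jx_jv^j$ satisfy $\|v\|_t=1$. The following estimates are uniform in such $v$.

Lemma 2.3(i) gives $x_j=O(N_t^{-1/2})$, and (2.6) gives $\|v^j\|_t=O(N_t^{1/2})$ for $j\ge2$. Thus $|x_j|\,\|v^j\|_t=O(1)$ for $j\ge2$. By the triangle inequality, the same is true for $j=1$. Applying (3.3) to the basis vectors, we obtain

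$$\|B_t^{-1/2}w_t\|^2=\max_{\|v\|_t=1}(v'w_t)^2=O\Big(\max_j\log\log\|v^j\|_t\Big).$$

This is $O(\log\log t)$. If $q=0$, then $v^1\in V$ as well, and it is $O(\log\log N_t)$. **Q.E.D.**

We can now prove the main result.

**Proposition 3.1:** Let assumptions (a)–(d) and condition (1.2) hold, and let the constant stepsize satisfy (2.2). Then, for any initial state and any $r_0$, the λ-LSPE iterates converge with probability 1 to the vector $r^*$ of Lemma 2.1. Moreover, with probability 1,

$$\frac1{N_t}\sum_{k=0}^t\big(\phi(i_k)'(r_{t+1}-r^*)\big)^2\to0.\tag{3.4}$$

**Proof:** Bellman's equation gives $\sum_jp_{ij}\eta(i,j)=0$. For a positive integer $C$, let $\xi$ be $\eta\,1\{|\eta|\le C\}$ minus its conditional mean given $i$. Then $\eta-\xi$ is $\eta\,1\{|\eta|>C\}$ minus its conditional mean. By (d),

$$\delta_C^2:=\sum_{i,j}\pi(i)p_{ij}\big(\eta(i,j)-\xi(i,j)\big)^2\to0\qquad\text{as }C\to\infty.$$

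Split the noise in (3.1) into $\xi$ and $\eta-\xi$. After multiplication by $B_t^{-1/2}$, the first part is $o(\sqrt{N_t})$ by Lemma 3.2, Lemma 2.3(iii), and (1.2). We bound the second part using (2.3) and (2.6). Together with Lemma 3.1, this gives

$$\limsup_{t\to\infty}\frac{\|B_t^{-1/2}(A_tr^*+b_t)\|}{\sqrt{N_t}}\le\frac{\delta_C}{1-\alpha\lambda}$$

with probability 1 for all large $C$. So the left side is 0.

Lemma 2.3 verifies the hypotheses of Lemma 2.2, which with $a_t=\sqrt{N_t}$ yields (3.4). Finally, $\|r_{t+1}-r^*\|^2\le\|r_{t+1}-r^*\|_t^2/\sigma_t\to0$ by Lemma 2.3(i). **Q.E.D.**

When there is no approximation error, the argument gives a rate and does not use recurrence. The rate is the analog for λ-LSPE of the least squares bound in [LaW82].

**Proposition 3.2:** Consider any countable Markov chain for which the expected discounted sum of $|g|$ is finite from every state. Suppose that $J=\Phi r^*$, that $\phi(j)-\phi(i)$ and $\eta(i,j)$ are bounded over the possible transitions, and that (2.2) holds. Then, almost surely on the event $\{\sigma_t\to\infty\}$,

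$$\|r_{t+1}-r^*\|^2=O\big((\log t)/\sigma_t\big).$$

**Proof:** In (3.1) we have $h_t=0$. The derivation of (3.2) did not use recurrence, and applies with $\xi=\eta$. Bounded increments give $\operatorname{tr}B_t=O(t^3)$. Apply Lemma 2.2 with $a_t=\sqrt{\log t}$. **Q.E.D.**

## 4. NECESSITY OF THE RETURN TIME CONDITIONS

**Proposition 4.1:** Fix $\alpha\in(0,1)$, $\lambda\in[0,1]$, an integer $q\ge1$, and a distribution on the positive integers that violates (1.2) for this $q$. There is a problem with $q+1$ features such that:

(i) Assumptions (a)–(d) hold, $V$ has codimension $q$, and $T$ has the given distribution.

(ii) All features and costs lie in $[-1,1]$, and $J=0$, so that $r^*=0$.

(iii) If $i_0=o$, then with probability 1, $\sup_t\|r_t\|=\infty$ for every constant stepsize $\gamma>0$ and every $r_0$.

The idea is that a very long excursion causes the weights of the features outside $L^2$ to fit the noise. We transfer this error to a square integrable feature, about which the earlier excursions carry little information. The next lemma selects the excursions and the strength of the transfer.

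**Lemma 4.1:** Let $m,m_1,m_2,\ldots$ be i.i.d. with values in $\{0,1,8,8^2,\ldots\}$ and infinite mean. There is a function $\delta$ with values in $(0,1]$ such that $E[m\delta(m)^2]<\infty$ and the following holds with probability 1. The sequence $(m_n)$ determines an infinite set $\mathcal N$ of indices along which

$$\frac{m_n\delta(m_n)}n\to\infty,\qquad m_k\le\frac{m_n}8\quad\forall\ k<n.$$

**Proof:** Let $f(x)=1+E[\min\{m,x\}]$ and $\delta=1/f$. The function $f$ is concave and increases to infinity, so $x/f(x)$ is nondecreasing.

Put $u_k=1+E[m\,1\{m\le8^k\}]\le f(8^k)$ for $k\ge0$, and $u_{-1}=1$. Then

$$E[m\delta(m)^2]\le\sum_{k\ge0}\frac{u_k-u_{k-1}}{u_k^2}\le\sum_{k\ge0}\Big(\frac1{u_{k-1}}-\frac1{u_k}\Big)\le1.$$

The variables $\min\{m,x\}/f(x)$ are dominated by $m\delta(m)$. As $x\to\infty$, they tend to 0 while their means tend to 1. Hence $E[m\delta(m)]=\infty$.

By the second Borel–Cantelli lemma, $m_n\delta(m_n)/n$ is unbounded. Let $\mathcal N$ consist of the indices at which it exceeds all its earlier values. For $n\in\mathcal N$ and $k<n$, we have $m_n\delta(m_n)>m_k\delta(m_k)$. So $m_n>m_k$, which forces $m_k\le m_n/8$. **Q.E.D.**

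**Proof of Prop. 4.1:** We first describe the part of the construction that is common to all $q$.

*The chain.* On leaving $o$, the chain draws $T$ from the given distribution. It then passes through states of ages $1,\ldots,T-1$ and returns to $o$. A state records $T$, the age, and the costs incurred so far in the excursion. Keeping only reachable states, we obtain a countable irreducible recurrent chain.

An excursion starts with a number of *samples*, each occupying two consecutive states. A sample has a vector $\psi$, and the feature vectors of its two states are $\psi$ and $-\alpha\lambda\psi$. The cost $\xi$ of the transition between them is either a fresh fair random sign (a *noisy* sample) or 0 (a *silent* sample). The vector and type of each sample are determined by $T$ and the earlier signs in the excursion. All other features and costs are 0. The expected cost from every state is 0, so $J=0$.

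The trace $z_k$ equals $\psi$ at the first state of a sample and is 0 at all other times. Therefore, at the last time $t$ of an excursion,

$$A_t=-(1+\alpha^2\lambda)G,\qquad B_t=(1+\alpha^2\lambda^2)G,\qquad b_t=b,$$

where $G=\sum\psi\psi'$ and $b=\sum\psi\xi$ are sums over all samples so far. When $G$ is invertible, put $\hat v=G^{-1}b$. Then (1.1) reads

$$r_{t+1}=r_t+\frac{\gamma}{1+\alpha^2\lambda^2}\big(\hat v-(1+\alpha^2\lambda)r_t\big).\tag{4.1}$$

It is thus enough to show that $\hat v$ is unbounded over these times.

For each *level* $m\in\{1,8,8^2,\ldots\}$ we specify below a list of at most $K(m)$ samples. An excursion uses the largest level with $2K(m)<T$. If there is none, it has level 0 and no samples. In each case the level will have infinite mean, and we take $\delta=\delta(m)$ from Lemma 4.1.

We will also define *good* excursions, so that an excursion of sufficiently large level is good with probability at least $1/2$. Given the levels, the excursions are independent. Hence, with probability 1, infinitely many $n\in\mathcal N$ are good. We examine $G$ and $b$ at the end of such an excursion, with $n$ large and $m=m_n$. Then $n\le m$, and there are at most $mK(m/8)$ samples in earlier excursions.

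*The case $q=1$.* Let $L=16^m$. Take noisy samples with $\psi=(1,0)$, and let $W_k$ be the sum of the first $k$ signs. Stop at the first $\tau\in\{2^{L+1},2^{L+2},\ldots,2^{2L}\}$ with $|W_\tau|\ge\sqrt{m\tau}$, and call the excursion good. If there is no such $\tau$, stop at $\tau=2^{2L}$. Then take $\tau$ silent samples with

$$\psi=\big(1,-\delta\sqrt{m/\tau}\big).$$

We use $K(m)=2^{2L+1}$. The choice of level implies $\log\log(T+2)\le C(m+1)$ for a constant $C$, so $E[m]=\infty$. The first feature is not in $L^2$, while the second has squared norm $(1+\alpha^2\lambda^2)E[m\delta^2]<\infty$. The two sample vectors are linearly independent. Thus (i) and (ii) hold, and $G$ is invertible.

To estimate the probability of a good excursion, let $k\ge2^L$ be a power of 2, and divide signs $k+1,\ldots,2k$ into $m$ equal groups. A standard normal variable exceeds $\sqrt2$ with probability greater than $1/16$. By the central limit theorem, for large $m$ each group sum has a prescribed sign and magnitude at least $\sqrt{2k/m}$ with probability at least $1/16$.

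Prescribe the sign of $W_k$, with $\operatorname{sgn}0=1$. Then $|W_{2k}|\ge\sqrt{2km}$ with conditional probability at least $1/L$. There are $L$ trials, so the excursion is good with probability at least $1-e^{-1}$.

At the end of the selected excursion, the number of earlier samples is at most $m2^{2L^{1/8}+1}\le\sqrt\tau$. Hence

$$|b_1|\ge\tfrac12\sqrt{m\tau},\qquad b_2=0,\qquad G_{11}\le3\tau,$$

where the subscripts now denote components. It follows that

$$|\hat v_1|=\frac{|b_1|}{G_{11}-G_{12}^2/G_{22}}\ge\frac16\sqrt{m/\tau}.$$

All contributions to $G_{21}$ are nonpositive, so $|G_{21}|\ge\delta\sqrt{m\tau}$. By the strong law of large numbers, $G_{22}=\sum_{k\le n}m_k\delta(m_k)^2=O(n)$. The second row of $G\hat v=b$ and Lemma 4.1 give

$$|\hat v_2|=\frac{|G_{21}|\,|\hat v_1|}{G_{22}}\ge\frac{m\delta}{6G_{22}}\to\infty.$$

*The case $q=2$.* Let $c=4^m$ and $x_1=0$. For $j=1,\ldots,m$, take a block of $c^216^j$ noisy samples with $\psi=(1,x_j,0)$. Let $\zeta_j$ be the sum of its signs divided by $c4^j$, and set

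$$x_{j+1}=x_j+4^{-j}\operatorname{sgn}\zeta_j.$$

Thus $|x_j|\le1/3$. (This encoding of signs is the familiar one from on-line learning of thresholds.) Finish with $c^2m$ silent samples having $\psi=(0,1,-\delta/c)$.

We use $K(m)=2^{8m+1}$. Then $\log T\le C(m+1)$, so $E[m]=\infty$. The third feature has squared norm $(1+\alpha^2\lambda^2)E[m\delta^2]<\infty$. The first block and the silent samples show that no nonzero combination of the first two features is in $L^2$. For $m\ge8$ the sample vectors span $\Re^3$. Thus (i) and (ii) hold, and $G$ is invertible.

Call an excursion good if

$$\frac m2\le\sum_{j=1}^m|\zeta_j|\le\frac{3m}2,\qquad\Big|\sum_{j=1}^m4^{j-m}\zeta_j\Big|\le2.$$

The $\zeta_j$ are independent, with mean 0, variance 1, and fourth moment at most 3. Hölder's inequality gives $1/\sqrt3\le E|\zeta_j|\le1$. By Chebyshev's inequality, the first condition fails with probability $O(1/m)$ and the second with probability at most $4/15$, as required.

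Consider the selected excursion. There are at most $m2^{m+1}\le c$ earlier samples. Put $\rho_j=4^j(x_{m+1}-x_j)$. Then $|\rho_j-\operatorname{sgn}\zeta_j|\le1/3$ and $|\rho_m|=1$, so

$$Q:=\sum_{j=1}^m\rho_j\zeta_j\in[m/3,\,2m].$$

For $v\in\Re^3$, write $y=cv_2$ and $u=c4^m(v_1+x_{m+1}v_2)$. Block $j$ contributes $(4^{j-m}u-\rho_jy)^2$ to $v'Gv$, and $(4^{j-m}u-\rho_jy)\zeta_j$ to $v'b$. The earlier excursions contribute at most $c(|v_1|+|v_2|)\le|u|+2|y|$ in absolute value to $v'b$. Therefore

$$|v'b+Qy|\le3|u|+2|y|.\tag{4.2}$$

First take $v=(x_{m+1},-1,0)/c$, for which $u=0$ and $y=-1$. For large $m$,

$$v'b\ge\frac m3-2\ge\frac m4,\qquad v'Gv\le\frac{16m}9+m+\frac4c\le3m.$$

By the Cauchy–Schwarz inequality, $\Gamma:=b'G^{-1}b\ge(v'b)^2/(v'Gv)\ge m/48$.

Next take $v=\hat v$, so that $v'Gv=v'b=\Gamma$. The contribution of block $m$ shows that $|u|\le\sqrt\Gamma+|y|$. Then (4.2) gives

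$$\Gamma\le3\sqrt\Gamma+(2m+5)|y|.$$

Since $\Gamma\ge m/48$, we conclude that $c|\hat v_2|=|y|\ge1/100$ for large $m$.

Finally, $b_3=G_{31}=0$. As in the previous case, $|G_{32}|\ge cm\delta$ and $G_{33}=\sum_{k\le n}m_k\delta(m_k)^2=O(n)$. The third row of $G\hat v=b$ yields

$$|\hat v_3|\ge\frac{m\delta}{100\,G_{33}}\to\infty.$$

*The case $q>2$.* Add $q-2$ coordinates to the last construction. For each of them, append $m$ silent samples whose vector is the corresponding unit vector, and increase $K(m)$ by $(q-2)m$. Since $E[m]=\infty$, the codimension of $V$ becomes $q$. The number of earlier samples is still at most $c$ for large $m$. The matrix $G$ is block diagonal, so the preceding argument applies to its first three coordinates. **Q.E.D.**

## 5. EXAMPLES AND RELATION WITH LSTD

**A Critically Loaded Queue**

Let the states be $0,1,2,\ldots$, with $p_{00}=p_{01}=1/2$ and $p_{i,i\pm1}=1/2$ for $i\ge1$. Let $g(i,j)=i$ and $o=0$. This chain is null recurrent, with $\pi\equiv1$ and $\text{Prob}(T>t)=O(t^{-1/2})$.

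The Bellman residual of the function $i/(1-\alpha)$ vanishes except at state 0. Hence $J(i)-i/(1-\alpha)$ is bounded and belongs to $L^2$, and $\eta$ is bounded. Proposition 3.1 thus applies to every linearly independent family of Lipschitz features whose span contains the queue length.

**The Planar Random Walk**

For the simple random walk on the two-dimensional lattice, $\text{Prob}(T>t)$ is of exact order $1/\log t$ (Dvoretzky and Erdős [DvE51]). So $E[\log T]=\infty$, while $E[\log\log(T+2)]<\infty$.

Suppose that the cost is a constant plus a square summable function of the state, and that the features are the constant 1 and some linearly independent square summable functions. Then $q=1$, and Prop. 3.1 gives convergence. Yet the Lai–Wei condition $\log\operatorname{tr}B_t=o(\sigma_t)$ fails with probability 1. Indeed, $\operatorname{tr}B_t\ge t$ and $\sigma_t=O(N_t)$, while $(\log t)/N_t$ is unbounded by the Borel–Cantelli lemma.

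Proposition 4.1 provides a divergent problem with $q=2$ and the same return time distribution. It does not decide whether such a problem exists on the planar walk itself.

**Infinite Approximation Error**

Consider the simple random walk on the integers, with $\phi\equiv1$ and $g(i,j)=1\{i>0\}$. All hypotheses of Prop. 3.1 hold except the finiteness of the error in (c). Here $z_t\to1/(1-\alpha\lambda)$, and $A_t/B_t$ converges.

If $r_t$ converged, (1.1) would force $b_t/B_t$ to converge, and with it the fraction of time spent at positive states. By the arcsine law and the Hewitt–Savage zero-one law, this has probability 0.

**The LSTD Method**

The LSTD method of Bradtke and Barto [BrB96] and Boyan [Boy02] uses the estimate $\hat r_{t+1}=-A_t^{-1}b_t$. Equation (2.5) with $\gamma=1$ shows that $B_t^{-1/2}A_tB_t^{-1/2}$ is eventually invertible, with a bounded inverse. Hence

$$\|\hat r_{t+1}-r^*\|_t=O\big(\|B_t^{-1/2}(A_tr^*+b_t)\|\big),$$

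and Props. 3.1 and 3.2 hold for LSTD as well. In the problems of Section 4, $\hat r_{t+1}=\hat v/(1+\alpha^2\lambda)$ at the ends of the selected excursions, so LSTD is also unbounded. Under assumptions (a)–(d), the exact condition on the return time distribution is therefore (1.2) for both methods.
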